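# Sharp Continuity Bounds for the Robust Kullback-Leibler Divergence and Universal Hypothesis Testing on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust Kullback-Leibler divergence (KLD) is the KLD from a distribution $\mu$ to the Lévy ball of radius $\delta\in(0,1)$ around a nominal distribution $P_0$. Yang and Chen proved that, on the real line, it is weakly continuous in $\mu$ if $P_0$ has a continuous distribution function. We prove uniform continuity on $\mathbb R^d$ under the same hypothesis, show that the hypothesis is necessary when $\delta\le1/2$, and give sharp bounds on the modulus of continuity. On the line, if $P_0$ has a bounded density, the modulus is $K\epsilon\log(1/\epsilon)+O(\epsilon)$ for an explicit integer $K<1/\delta$. For $d\ge2$, if $P_0$ has bounded marginal densities, it is $O((\epsilon/\delta^d)^{1/(d+1)})$. This order is attained for small $\delta$ and $\epsilon\le\delta^d$ whenever the distribution function of $P_0$ is smooth, with positive density, near some point. As an application, for arbitrary $P_0$ on $\mathbb R^d$ and thresholds in $(0,\log(1/\delta))$, the robust KLD test obeys finite-sample error bounds and is asymptotically optimal among all tests.

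## I. Introduction

In universal hypothesis testing, a sample is tested against a nominal distribution $P_0$ with no model for the alternative. On a finite alphabet, Hoeffding [1] showed that thresholding the Kullback-Leibler divergence (KLD) from the empirical distribution to $P_0$ gives the best trade-off between the two error exponents. This statistic is infinite when $P_0$ has no atoms. Zeitouni and Gutman [2] therefore smoothed the decision regions, and obtained an approximate form of optimality.

Yang and Chen [3] enlarged the null hypothesis instead. Their *robust KLD* is the KLD to a Lévy ball around $P_0$. Their main theorem says that, on the real line and for a continuous nominal distribution function, the robust KLD is weakly continuous. They deduced that its threshold test is optimal among tests with a fixed open rejection region. The theorem gives no rate, and its proof uses the ordering of the line to describe the extreme points of a quantized Lévy ball.

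Related work covers neighboring questions. Kernel tests attain the optimal type II exponent for multivariate data at a fixed significance level [4]. Liu, Van Parys and Lam [5] proved finite-sample large deviation bounds on compact sets for KLDs smoothed in the Wasserstein and Lévy-Prokhorov metrics. The KLD to a set of distributions is weakly lower semicontinuous when the set is weakly compact, a fact used for sequential testing in [6]. Duality and continuity under a mean constraint were studied in [7], duality under integral constraints in [8], and total variation balls on finite alphabets in [9]. Winter [10] bounded the modulus of continuity of the relative entropy to a convex set in trace distance. Its classical counterpart, total variation, cannot compare an empirical distribution with a continuous one. To our knowledge, no modulus of continuity in the Lévy metric was known for the robust KLD, even on the line.

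This paper gives such a modulus in every dimension, with matching lower bounds. For a nondegenerate Gaussian $P_0$ and a small fixed radius, for example, a perturbation of Lévy size $\epsilon$ can change the robust KLD by order $\epsilon\log(1/\epsilon)$ when $d=1$, and by order $\epsilon^{1/(d+1)}$ when $d\ge2$. It cannot change it by more. The method also gives finite-sample error bounds for the robust KLD test, and removes the restrictions in [3] on the dimension, the nominal distribution and the competing tests.

Section II fixes notation. Section III states and discusses the continuity theorem, which is proved in the Appendix. Section IV treats the testing problem, and Section V concludes.

## II. Preliminaries

### A. The KL divergence

Let $\mathcal P$ be the set of Borel probability measures on $\mathbb R^d$. The KLD is $D(\mu\|P)=\int\log\frac{d\mu}{dP}\,d\mu$ if $\mu\ll P$, and $\infty$ otherwise. Logarithms are natural. The Donsker-Varadhan inequality [11] states that
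$$D(\mu\|P)\ge\int\log g\,d\mu-\log\int g\,dP\tag{1}$$
for bounded measurable $g$ with $\inf g>0$. Also, $D(\mu\|P)\ge-\log P(A)$ whenever $\mu(A)=1$, with equality for $\mu=P(\cdot\,|A)$.

The symbol $C_d$ denotes a constant that depends only on $d$ and may change from line to line.

### B. Weak convergence and the Lévy metric

A *half-line* is a set $(-\infty,t]$, $(-\infty,t)$ or $\mathbb R$. An *orthant* is a product of $d$ half-lines. For $t\in\mathbb R^d$, let $O_t=\{x:x\le t\}$ in the coordinatewise order, and write $P(t)=P(O_t)$. For real $r$, we write $A+r$ for the translate of a point or set $A$ by $(r,\dots,r)$.

The Lévy distance $d_L(\mu,\nu)$ is the least $\epsilon\ge0$ such that
$$\mu(O-\epsilon)-\epsilon\le\nu(O)\le\mu(O+\epsilon)+\epsilon\tag{2}$$
for all $O=O_t$. By monotone limits, (2) then holds for all orthants. This distance metrizes weak convergence. It is at most the Kolmogorov distance $d_\infty(\mu,\nu)=\sup_t|\mu(t)-\nu(t)|$.

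Throughout, $P_0\in\mathcal P$ and $0<\delta<1$. The Lévy ball $B=\{P:d_L(P_0,P)\le\delta\}$ consists of those $P$ with $L(O)\le P(O)\le U(O)$ for all orthants, where
$$L(O)=P_0(O-\delta)-\delta,\qquad U(O)=P_0(O+\delta)+\delta .$$
Its center satisfies
$$L(O)+\delta\le P_0(O)\le U(O)-\delta.\tag{3}$$

The *concentration function* of $P_0$ is
$$\omega(r)=\sup_O\,[P_0(O+r)-P_0(O)].$$
We have $\omega(r)\to0$ as $r\to0$ if and only if no marginal of $P_0$ has an atom, which is equivalent to continuity of $P_0(t)$. If the marginals have bounded densities, then $\omega(r)=O(r)$.

### C. Universal hypothesis testing

Let $x_1,\dots,x_n$ be i.i.d. observations with empirical distribution $\hat\mu_n$. Under $\mathcal H_0$ their law belongs to $B$. Under $\mathcal H_1$ it is an unknown $Q\notin B$. A test $\phi$ is a sequence of measurable functions $\phi_n:(\mathbb R^d)^n\to[0,1]$, giving the probability of deciding $\mathcal H_1$. Its error exponents are
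$$J(\phi)=\inf_{P\in B}\liminf_{n\to\infty}-\frac1n\log\int\phi_n\,dP^n,\qquad I^Q(\phi)=\liminf_{n\to\infty}-\frac1n\log\int(1-\phi_n)\,dQ^n .$$
The minimax Neyman-Pearson criterion of [3] asks for one test that maximizes $I^Q$ for every $Q$, subject to $J\ge\eta$.

## III. Robust KLD

### A. Continuity on the real line

The robust KLD is
$$F(\mu)=\inf_{P\in B}D(\mu\|P).$$
Since $(1-\delta)P_0+\delta\mu\in B$, we have $0\le F\le\log(1/\delta)$.

**Theorem III.1** ([3, Theorem III.1]). *If $d=1$ and $P_0(t)$ is continuous, then $F$ is weakly continuous.*

We study the moduli of continuity
$$\Omega_L(\epsilon)=\sup_{d_L(\mu,\nu)\le\epsilon}|F(\mu)-F(\nu)|,\qquad \Omega_\infty(\epsilon)=\sup_{d_\infty(\mu,\nu)\le\epsilon}|F(\mu)-F(\nu)| .$$
They satisfy $\Omega_\infty\le\Omega_L$. As $\mathcal P$ is not compact, continuity alone does not give $\Omega_L(\epsilon)\to0$.

### B. The robust KLD and its modulus of continuity

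**Definition 1.** Let $d=1$. An interval $I\ne\mathbb R$ is *forced* if $\inf_{P\in B}P(I)>0$. Put $e(I)=2$ if $I$ is bounded, and $e(I)=1$ otherwise. Consider the proper subsets of $\mathbb R$ that have finitely many connected components, all of them forced. Let $K=K(P_0,\delta)$ be the largest value of $\sum_I e(I)$, summed over the components of such a set.

**Definition 2.** $P_0$ is *locally regular* if $P_0(t)$ is of class $C^d$ on some open set and $\partial_1\cdots\partial_dP_0(t)>0$ at some point of that set.

Nondegenerate Gaussian distributions and uniform distributions on boxes are locally regular.

**Theorem III.2.** *Let $P_0\in\mathcal P$ and $0<\delta<1$.*

1. *$F$ is uniformly continuous in $d_\infty$. If $P_0(t)$ is continuous, then $F$ is uniformly continuous in $d_L$. If $\delta\le1/2$, then $\Omega_L(\epsilon)\ge\omega(\epsilon)/2$ for all $\epsilon>0$, and $F$ is weakly continuous if and only if $P_0(t)$ is continuous.*

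2. *Let $d=1$. Then $1\le K<1/\delta$, and there is $C=C(P_0,\delta)$ such that, for $0<\epsilon\le\delta$,*
$$K\epsilon\log\frac1\epsilon-C\epsilon\le\Omega_\infty(\epsilon)\le\Omega_L(\epsilon)\le K\epsilon\log\Big(1+\frac1\epsilon\Big)+\frac{\epsilon+\omega(\epsilon)}\delta.\tag{4}$$

3. *Let $d\ge2$. For $0<\epsilon\le\delta^d$,*
$$\Omega_L(\epsilon)\le C_d\Big(\frac{\epsilon}{\delta^d}\Big)^{1/(d+1)}+\frac1\delta\,\omega\big((\epsilon\delta)^{1/(d+1)}\big).\tag{5}$$

4. *Let $d\ge2$ and let $P_0$ be locally regular. There are $c,\delta_0>0$, depending only on $P_0$, such that for $\delta\le\delta_0$ and $0<\epsilon\le\delta^d$,*
$$\Omega_L(\epsilon)\ge\Omega_\infty(\epsilon)\ge c\Big(\frac{\epsilon}{\delta^d}\Big)^{1/(d+1)}.\tag{6}$$

*The upper bounds in (4) and (5) hold for $\Omega_\infty$ with the term containing $\omega$ deleted.*

The proof is in the Appendix. Its steps are as follows.

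1. After quantization on a finite grid, $F(\mu)$ is approximated by $\int\log g\,d\mu$, where the step function $g$ has variation at most $1/\delta$. The error is uniform in $\mu$ (Lemmas A.1 and A.2).
2. On the line, $g$ crosses each level at most $K$ times. This gives the upper bound in (4), and moving mass into forced intervals gives the lower bound (Lemma A.3).
3. For $d\ge2$, we bound the variation of $\log(g+\tau)$ over the grid and over each slice of it. Shifting the grid away from the mass of $\mu$ then gives (5) (Lemmas A.4 and A.5).
4. Translating a distribution carried by an orthant, or by its complement, gives the converse statements in part 1 (Lemma A.6).
5. We construct a member of $B$ whose distribution function touches the upper and lower boundaries of the ball alternately. A checkerboard perturbation then gives (6) (Lemmas A.7 and A.8).

The dimensions differ for the following reason. The function $g$ is a likelihood ratio, and $\log g$ is sensitive to perturbation where $g$ is small. On the line, every dip of $g$ uses up a forced interval, and only boundedly many are available. For $d\ge2$, the upper constraint can be active along one line while the lower constraint is active along a parallel line. Their contributions nearly cancel, so $g$ can be small and oscillate rapidly in every coordinate.

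### C. Discussions

For $d=1$ and $P_0$ with a bounded density, (4) identifies the leading constant:
$$\Omega_L(\epsilon)=K\epsilon\log(1/\epsilon)+O(\epsilon).$$
For every $P_0$ on the line and every fixed $\delta\le1/2$, parts 1 and 2 show that $\Omega_L(\epsilon)$ has exact order $\epsilon\log(1/\epsilon)+\omega(\epsilon)$ as $\epsilon\to0$.

For $d\ge2$ and locally regular $P_0$ with bounded marginal densities, (5) and (6) give
$$\Omega_L(\epsilon)\asymp(\epsilon/\delta^d)^{1/(d+1)}\qquad(\delta\le\delta_0,\ \epsilon\le\delta^d),$$
with constants depending only on $P_0$. Thus the dependence on both $\epsilon$ and $\delta$ is sharp. We do not claim that (5) is sharp for other nominal distributions.

One example in [3] shows that an atom of $P_0$ can destroy continuity. Part 1 shows that every atom of a marginal does so when $\delta\le1/2$. This range cannot be enlarged. On the line, $B$ depends on $P_0$ only through $\min\{P_0(t),1-\delta\}$ and $\max\{P_0(t),\delta\}$. If $\delta>1/2$, one can therefore insert a jump into a continuous $P_0(t)$, between the levels $1-\delta$ and $\delta$, without changing $F$.

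## IV. Robust Universal Hypothesis Testing

### A. Review of the large deviation approach

For $d=1$ and continuous $P_0(t)$, Yang and Chen [3, Theorem IV.3] analyze the test that decides $\mathcal H_1$ when $F(\hat\mu_n)>\eta$. They combine Theorem III.1 with Sanov's theorem. Their competing tests must satisfy $J>\eta$, and must reject when $\hat\mu_n$ lies in an open set that does not depend on $n$. The openness condition is needed because Sanov's lower bound sees only the interior of a region.

### B. Finite-sample bounds and optimality

We use the test
$$\phi^*_n=\mathbb 1\{F(\hat\mu_n)\ge\eta\},$$
and put $E_\eta(Q)=\inf\{D(\mu\|Q):F(\mu)<\eta\}$. Measurability of the test follows from Lemma A.2.

**Theorem IV.1.** *Let $d\ge1$, $P_0\in\mathcal P$, $0<\delta<1$ and $0<\eta<\log(1/\delta)$.*

1. *For all $n\ge2$,*
$$\sup_{P\in B}P^n\big(F(\hat\mu_n)\ge\eta\big)\le\exp\big(-n\eta+C_d\,\delta^{-1}\sqrt n\,(\log n)^d\big).$$

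2. *For all $n\ge1$ and $Q\in\mathcal P$, we have $Q^n(F(\hat\mu_n)<\eta)\le e^{-nE_\eta(Q)}$.*

3. *$J(\phi^*)=\eta$. For every test $\phi$ with $J(\phi)\ge\eta$ and every $Q$, we have $I^Q(\phi)\le I^Q(\phi^*)=E_\eta(Q)$.*

4. *Let $d\ge2$, let $P_0$ be locally regular, and fix $\delta\le\delta_0$. There are $P^*\in B$, $c>0$ and thresholds $\eta_n\in(0,\log(1/\delta))$ such that $P^{*n}(F(\hat\mu_n)\ge\eta_n)\ge\exp(-n\eta_n+c\sqrt n)$ for all large $n$.*

The proof uses the notation of the Appendix and the following result of Aistleitner, Bilyk and Nikolov [12, Theorem 1]. For every Borel probability measure $\pi$ on $[0,1]^d$ and every integer $s\ge2$, there are $s$ points whose empirical measure $\tilde\pi$ satisfies
$$\sup_{z\in(0,1)^d}\big|\tilde\pi([0,z])-\pi([0,z])\big|\le C_d(\log s)^{d-1/2}/s.\tag{7}$$

*Proof.* 1) Use the grid of Lemma A.1(a) with $N=n$. For each sample, Lemma A.2 provides an admissible $g=\sum_kw_k\mathbb 1_{G_k}$ with
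$$e^{nF(\hat\mu_n)}\le e^{d/\delta}\prod_{j=1}^n g(x_j).$$
By (10), $\sum_k|w_k|\le2/\delta$.

Put $z(k)=(1-k_i/(m_i+1))_{i\le d}$. Let $\pi_\pm$ be the probability measure with mass $\delta w_k^\pm/2$ at each $z(k)$ and its remaining mass at $(1,\dots,1)$. The value of $g$ on cell $l$ is $\frac2\delta(\pi_+-\pi_-)([0,z(l)])$.

Replace $\pi_\pm$ by the measures in (7), with $s=\lceil\sqrt n\rceil$. This gives a step function $\tilde g$ with
$$|\tilde g-g|\le\tau:=C_d(\log s)^{d-1/2}/(\delta s).$$
The function $\tilde g$ is determined by the position of each of $2ds$ coordinates relative to at most $4n$ fixed numbers. Hence at most $(4n+1)^{2ds}$ functions $\tilde g$ arise as the sample varies.

Each of them satisfies $0\le g\le\tilde g+\tau$, and $\int(\tilde g+\tau)\,dP\le1+2\tau$ for all $P\in B$. Summing over them gives, for $P\in B$,
$$\int e^{nF(\hat\mu_n)}dP^n\le e^{d/\delta}(4n+1)^{2ds}(1+2\tau)^n\le\exp\big(C_d\delta^{-1}\sqrt n(\log n)^d\big).$$
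Markov's inequality proves part 1.

2) We follow Csiszár's argument for convex sets [13]. Suppose the event $\{F(\hat\mu_n)<\eta\}$ has $Q^n$-probability $\beta>0$. Let $W$ be $Q^n$ conditioned on this event, and let $\bar\mu$ be the common marginal of $W$. For every positive admissible $g$,
$$\int\log g\,d\bar\mu=\mathbb E_W\int\log g\,d\hat\mu_n\le\mathbb E_WF(\hat\mu_n).$$
By (11), $F(\bar\mu)\le\mathbb E_WF(\hat\mu_n)<\eta$. Therefore
$$-\log\beta=D(W\|Q^n)\ge nD(\bar\mu\|Q)\ge nE_\eta(Q).$$

3) We use the change of measure from the proof of Stein's lemma. Let $D(\mu\|P)<\infty$, $\gamma>0$ and $0\le\psi_n\le1$. Restricting to the event that the log-likelihood ratio is at most $n(D(\mu\|P)+\gamma)$, and applying the law of large numbers, gives
$$\int\psi_n\,dP^n\ge e^{-n(D(\mu\|P)+\gamma)}\Big(\int\psi_n\,d\mu^n-o(1)\Big).\tag{8}$$

Let $J(\phi)\ge\eta$, $F(\mu)<\eta$ and $D(\mu\|Q)<\infty$. Choose $P\in B$ and $\gamma>0$ with $D(\mu\|P)+\gamma<\eta$. Then (8) forces $\int\phi_n\,d\mu^n\to0$. Applying (8) to $1-\phi_n$ and $Q$ gives $I^Q(\phi)\le D(\mu\|Q)$. Hence $I^Q(\phi)\le E_\eta(Q)$. By parts 1 and 2, $J(\phi^*)\ge\eta$ and $\phi^*$ attains this bound.

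It remains to show that $J(\phi^*)\le\eta$. At the point mass at $t$, the value of $F$ is at least $-\log U(O_t)$, which tends to $\log(1/\delta)$ as $t_1\to-\infty$. Also $F(P_0)=0$, and $F$ is continuous in $d_\infty$. So for each small $\gamma>0$ there is $\mu$ with $F(\mu)=\eta+\gamma$. The Glivenko-Cantelli theorem and the same continuity give $\int\phi_n^*\,d\mu^n\to1$. By (8), $J(\phi^*)\le\inf_{P\in B}D(\mu\|P)=\eta+\gamma$.

4) Apply Lemma A.7 with $N=\lceil\sqrt n\rceil$. Constants in this part may depend on $P_0$ and $\delta$. Let $\theta_{1k}$, $1\le k\le NM$, be independent fair bits, and let the other entries of $\theta$ be zero. Given $\theta$, draw $X^n$ from $\mu_\theta^n$.

Let $\Sigma_n=\int e^{nF(\hat\mu_n)}dP^{*n}$, and let $W$ have density $e^{nF(\hat\mu_n)}/\Sigma_n$ with respect to $P^{*n}$. By (14), $d\mu_\theta^n/dW\le\Sigma_n$. As in the redundancy-capacity argument of universal coding [14],
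$$\log\Sigma_n\ge\mathbb E\,D(\mu_\theta^n\|W)\ge I(\theta;X^n)\ge\sum_kI(\theta_{1k};X^n).$$

Let $A_k=R\cap\{x_1\in Y_k\}$. We have $0<P^*(R^c)\le Z_\theta\le2d+2$, so
$$\mu_\theta(A_k)=\frac{(1+\theta_{1k})P^*(A_k)}{NZ_\theta}$$
lies between two positive multiples of $1/n$. Switching $\theta_{1k}$ from $0$ to $1$ changes $Z_\theta$ by at most $1/N$. For large $n$ it therefore multiplies $\mu_\theta(A_k)$ by at least $3/2$. The probability that $A_k$ contains no observation then drops by at least a positive constant. By Pinsker's inequality, each $I(\theta_{1k};X^n)$ is at least a positive constant. Thus $\log\Sigma_n\ge2c\sqrt n$ for some $c>0$.

If $P^{*n}(F(\hat\mu_n)\ge\eta)<e^{-n\eta+c\sqrt n}$ held for all $\eta\in(0,\log(1/\delta))$, integration would give $\Sigma_n\le1+ne^{c\sqrt n}\log(1/\delta)$. This is false for large $n$. ∎

Theorem IV.1 differs from the result of [3] in three respects.

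- It applies in every dimension and to every $P_0$, including those for which $F$ is not weakly continuous.
- The competing tests may be randomized, may depend on $n$, and need only satisfy $J\ge\eta$. For this, ties must go to $\mathcal H_1$. If $Q$ is a point mass with $F(Q)=\eta$, then under $Q$ the test $\phi^*$ always rejects, while the test with a strict inequality never does.
- Both error bounds hold at finite sample sizes. The dimension enters the type I remainder only through a constant and a logarithmic factor. By part 4, when $d\ge2$ the factor $\sqrt n$ cannot be replaced by a smaller power of $n$ in a bound that is uniform in the threshold.

## V. Conclusion

The robust KLD is uniformly continuous in the Lévy metric on $\mathbb R^d$ whenever the nominal distribution function is continuous, and for radii up to $1/2$ this condition is necessary. For locally regular nominal distributions with bounded marginal densities and small radii, its modulus has order $\epsilon\log(1/\epsilon)$ on the line and $\epsilon^{1/(d+1)}$ in higher dimensions. The upper bounds come from approximating the robust KLD by step functions of bounded variation. The same approximation gives finite-sample error bounds for the robust KLD test, and with them its asymptotic optimality among all tests.

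## Appendix: Proof of Theorem III.2

A *grid* consists of a chain of half-lines $H_{i,1}\subsetneq\dots\subsetneq H_{i,m_i}=\mathbb R$ for each axis $i$. Put $H_{i,0}=\emptyset$ and $m=(m_1,\dots,m_d)$. Each index $k\in\prod_i\{1,\dots,m_i\}$ defines a *grid orthant* $G_k=\prod_iH_{i,k_i}$ and a *cell* $\prod_i(H_{i,k_i}\setminus H_{i,k_i-1})$.

The grid has *mesh at most $\kappa$* if, for every orthant $O$, there are sets $O_-\subseteq O\subseteq O_+$, each a grid orthant or empty, with
$$U(O_+)\le U(O)+\kappa,\qquad L(O_-)\ge L(O)-\kappa .$$
Here $L(\emptyset)=-\delta$.

A *step function* is a function that is constant on cells. It has a unique expansion $g=\sum_kw_k\mathbb 1_{G_k}$. Up to sign, $w_k$ is the mixed forward difference of $g$ at $k$ in the coordinates $i$ with $k_i<m_i$. The constant term $w_m$ is the value of $g$ on cell $m$. Writing $w^\pm$ for positive and negative parts, define
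$$\|g\|=\sum_{k\ne m}|w_k|,\qquad\Phi(g)=w_m+\sum_{k\ne m}\big[w_k^+U(G_k)-w_k^-L(G_k)\big].$$
The quantity $\|g\|$ is the Hardy-Krause variation of $g$. The identity
$$\int g\,d(\mu-\nu)=\sum_{k\neq m}w_k\,[\mu(G_k)-\nu(G_k)]\tag{9}$$
is the one behind the Koksma-Hlawka inequality [15].

Call $g$ *admissible* if $g\ge0$ and $\Phi(g)\le1$. Clearly $\int g\,dP\le\Phi(g)$ for $P\in B$, and $\max g\le\int g\,dP_0+\|g\|$. By (3), $\Phi(g)\ge\int g\,dP_0+\delta\|g\|$. Hence every admissible $g$ satisfies
$$\sup_{P\in B}\int g\,dP\le1,\qquad\|g\|\le1/\delta,\qquad g\le1/\delta.\tag{10}$$

**Lemma A.1.**

*(a) For each integer $N\ge1$ there is a grid with all $m_i\le4N$ and mesh at most $d/N$.*

*(b) Let $r>0$ and $v\in[0,r)^d$. The grid formed by $\mathbb R$ and the half-lines $(-\infty,v_i+jr]$, $|j|\le N$, has mesh at most $\omega(r)+o(1)$ as $N\to\infty$.*

*Proof.* In both cases, obtain $O_-$ and $O_+$ by rounding each factor of $O$ down and up in its chain.

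(a) Let $X\sim P_0$. On axis $i$, mark the quantiles of $X_i-\delta$ and of $X_i+\delta$ at the levels $j/N$, $1\le j<N$. Include both the open and the closed half-line ending at each marked point. Rounding changes a half-line only within an open interval that contains no marked point. Such an interval has probability at most $1/N$ under both laws. A union bound over the axes finishes the proof.

(b) Within the cube $[-(N-1)r,(N-1)r]^d$, we have $O_+\subseteq O+r$ and $O-r\subseteq O_-$. The $P_0$-probabilities of the translates of this cube by $\pm\delta$ tend to one. ∎

The next lemma is a quantitative form, for the Lévy ball, of the duality between minimum KLD and maximum expected logarithm; see [16] for the general theory. Passing through finite partitions is also the approach of [3] and [8]. We need an error that is uniform in $\mu$, and information on the shape of the optimizer.

**Lemma A.2.** *For every grid of mesh at most $\kappa$ and every $\mu\in\mathcal P$, there is an admissible $g$ on that grid with*
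$$F(\mu)\le\int\log g\,d\mu+\kappa/\delta.$$
*If $d=1$, then $g$ can be chosen so that each set $\{g<s\}$ either equals $\mathbb R$ or has only forced components. In every dimension,*
$$F(\mu)=\sup_g\int\log g\,d\mu,\tag{11}$$
*where $g$ ranges over the positive admissible functions on all grids. A fixed countable subfamily suffices.*

*Proof.* Let $\Pi$ be the polytope of probability vectors $p$ on the cells such that $L(G_k)\le p(G_k)\le U(G_k)$ for all $k\ne m$. By (3), it contains a strictly positive vector: mix the cell probabilities of $P_0$ with weight $\delta$ of the uniform vector.

Let $q$ be a strictly positive probability vector. A minimizer $p$ of $D(q\|p)$ over $\Pi$ exists and is strictly positive. Since the constraints are linear, the Karush-Kuhn-Tucker conditions hold. They say that the coefficients of $g=q/p$ satisfy, for $k\ne m$,
$$w_k>0\ \Rightarrow\ p(G_k)=U(G_k),\qquad w_k<0\ \Rightarrow\ p(G_k)=L(G_k).\tag{12}$$
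Thus $\Phi(g)=\int g\,dp=1$, and $g$ is admissible.

Let $d=1$, and let $I=H'\setminus H\ne\mathbb R$ be a component of $\{g<s\}$, where $H$ and $H'$ are members of the chain or empty. If $H\ne\emptyset$, then $g$ decreases on entering $I$, so $p(H)=U(H)$ by (12). If $H'\ne\mathbb R$, then likewise $p(H')=L(H')$. Hence $P(I)\ge p(I)>0$ for every $P\in B$, and $I$ is forced.

Now let $q$ tend to the vector of cell probabilities of $\mu$. By (10), a subsequence of the pairs $(p,g)$ converges. The limit, again written $(p,g)$, has $p\in\Pi$, $g$ admissible, and $gp=\mu$ on cells. Each strict sublevel set of the limit is a strict sublevel set of all sufficiently close approximants. So the property of forced components is preserved.

Spread the mass $p(A)$ of each cell $A$ according to $\mu(\cdot\,|A)$, or arbitrarily within $A$ if $\mu(A)=0$. The resulting $P$ has $D(\mu\|P)=\int\log g\,d\mu$. By the definition of mesh, $L(O)-\kappa\le P(O)\le U(O)+\kappa$ for all orthants. By (3), $(\delta P+\kappa P_0)/(\delta+\kappa)\in B$. Therefore
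$$F(\mu)\le D(\mu\|P)+\log(1+\kappa/\delta),$$
which proves the first claim.

In (11), the inequality $\ge$ follows from (1) and (10). For the reverse, use the grids of Lemma A.1(a), and replace $g$ by $(g+\tau)/(1+\tau)$ with small $\tau>0$. On each of these grids, a countable dense set of positive admissible functions suffices. ∎

**Lemma A.3.** *Part 2 of Theorem III.2 holds. Its upper bound holds for $\Omega_\infty$ without the term $\omega(\epsilon)$.*

*Proof.* *Bounds on $K$.* The interval $(-\infty,t]$ is forced for large $t$, so $K\ge1$. Suppose that $I\neq\mathbb R$ and $P_0(I)\le e(I)\delta$. Move the $P_0$-mass of $I$ outside $I$, sending half to each side if $I$ is bounded. This changes the distribution function by at most $\delta$, so $I$ is not forced. Thus forced intervals have $P_0(I)>e(I)\delta$, and summing over components gives $K\delta<1$.

*Upper bound.* Let $d_L(\mu,\nu)\le\epsilon$. Take $g$ from Lemma A.2 for $\mu$, and put $\bar g(x)=\max_{|y-x|\le\epsilon}g(y)$. Pointwise,
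$$\bar g\le w_m+\sum_{k\ne m}\big[w_k^+\mathbb 1_{G_k+\epsilon}-w_k^-\mathbb 1_{G_k-\epsilon}\big].$$
For $P\in B$ this gives $\int\bar g\,dP\le\Phi(g)+\omega(\epsilon)\|g\|\le1+\omega(\epsilon)/\delta$. With $\tau=\epsilon/\delta$, inequality (1) yields
$$F(\nu)\ge\int\log(\bar g+\tau)\,d\nu-\frac{\epsilon+\omega(\epsilon)}\delta .$$

The set $\{\bar g<s\}$ is the union of the sets $(H'-\epsilon)\setminus(H+\epsilon)$ over the components $I=H'\setminus H$ of $\{g<s\}$. By (2), for $I\ne\mathbb R$ such a set has $\nu$-measure at most $\mu(I)+e(I)\epsilon$. Hence
$$\nu(\bar g<s)\le\mu(g<s)+K\epsilon,$$
and this is trivially true when $\{g<s\}=\mathbb R$. Consequently
$$\int\log(g+\tau)\,d\mu-\int\log(\bar g+\tau)\,d\nu=\int_0^{1/\delta}\frac{\nu(\bar g<s)-\mu(g<s)}{s+\tau}\,ds\le K\epsilon\log\Big(1+\frac1\epsilon\Big).$$

Combine these bounds with $F(\mu)\le\int\log(g+\tau)\,d\mu+\kappa/\delta$, and let $\kappa\to0$. By symmetry in $\mu$ and $\nu$, this proves the upper bound. If $d_\infty(\mu,\nu)\le\epsilon$, the same argument works with $\bar g=g$, and $\omega$ does not appear.

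*Lower bound.* Take a set attaining $K$ in Definition 1. Choose $b>0$ such that $P(I)\ge b$ for all its components $I$ and all $P\in B$. Choose one point in each component of the complement. There are exactly $K$ pairs $(I,z)$ in which $z$ is the chosen point of a complementary component adjacent to $I$.

Write $\Delta_z$ for the point mass at $z$. For $P\in B$, put
$$\mu=\frac1K\sum_{(I,z)}\Delta_z,\qquad\nu=\mu+\epsilon\sum_{(I,z)}\big[P(\cdot\,|I)-\Delta_z\big].$$
Since $K\epsilon<1$, $\nu$ is a probability measure. The brackets with $z$ to the left of $I$ have distribution functions with values in $[-1,0]$, nonzero on pairwise disjoint sets. The same is true of the remaining brackets, with values in $[0,1]$. Thus $d_\infty(\mu,\nu)\le\epsilon$.

As $\mu$ gives no mass to the intervals $I$,
$$D(\nu\|P)=(1-K\epsilon)\big[D(\mu\|P)+\log(1-K\epsilon)\big]+\sum_Ie(I)\epsilon\log\frac{e(I)\epsilon}{P(I)} .$$
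It follows that
$$F(\mu)-\Omega_\infty(\epsilon)\le F(\nu)\le D(\mu\|P)+K\epsilon\log(2\epsilon/b).$$
Taking the infimum over $P\in B$ gives $\Omega_\infty(\epsilon)\ge K\epsilon\log(b/(2\epsilon))$. ∎

For $d\ge2$ we need the variation of a logarithm. The use of the Faà di Bruno formula to control the Hardy-Krause variation of a composition appears in Basu and Owen [17].

**Lemma A.4.** *Let $f\ge1$ be a step function with $\|f\|\le V$, where $V\ge1$. Write $\log f=\sum_ku_k\mathbb 1_{G_k}$. Then $\|\log f\|\le C_dV^d$. If $d\ge2$, then for every axis $i$ and every $j<m_i$,*
$$\sum_{k:\,k_i=j}|u_k|\le C_dV^{d-1}.$$

*Proof.* Let $w_k$ be the coefficients of $f$, and put $\rho_j(y)=\min\{1,(j+1-y)^+\}$. On $\prod_i[1,m_i]$, define
$$\tilde f(y)=\sum_kw_k\prod_i\rho_{k_i}(y_i).$$
This is the piecewise multilinear interpolation of the cell values of $f$, so $\tilde f\ge1$.

For a nonempty set $A$ of axes, write $\partial_A=\prod_{i\in A}\partial_i$. Then
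$$|\partial_A\tilde f(y)|\le\Gamma_A(y_A):=\sum_{k\ne m}|w_k|\prod_{i\in A}|\rho'_{k_i}(y_i)|,\qquad\int\Gamma_A\,dy_A\le V .$$
For a nonempty set $S$ of axes, the Faà di Bruno formula and $\tilde f\ge1$ give
$$|\partial_S\log\tilde f|\le\sum_{\pi}(|\pi|-1)!\prod_{A\in\pi}\Gamma_A(y_A),$$
where $\pi$ runs over the partitions of $S$.

If $\{i:k_i<m_i\}=S$, then $u_k$ is, up to sign, the integral of $\partial_S\log\tilde f$ over $\prod_{i\in S}[k_i,k_i+1]$, with the other coordinates fixed at $m_i$. The blocks of a partition involve disjoint variables. By Fubini's theorem, the sum of $|u_k|$ over these $k$ is at most $\sum_\pi(|\pi|-1)!\,V^{|\pi|}$. Summing over $S$ proves the first claim.

Let $f_j$ be the function of $d-1$ variables obtained by fixing the $i$th cell index at $j$. Then $f_j\ge1$ and $\|f_j\|\le V$. The numbers $u_k$ with $k_i=j$ are the coefficients of $\log f_j-\log f_{j+1}$. By the first claim, the nonconstant ones contribute at most $2C_{d-1}V^{d-1}$. The constant one is a difference of two values of $\log f$, so its absolute value is at most $V\le V^{d-1}$. ∎

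**Lemma A.5.** *Part 3 of Theorem III.2 holds. It holds for $\Omega_\infty$ without the term containing $\omega$.*

*Proof.* Put $r=(\epsilon\delta)^{1/(d+1)}<1$ and $\tau=r/\delta$. Then
$$\tau=\epsilon r^{-d}=(\epsilon/\delta^d)^{1/(d+1)}.$$
Given a grid of mesh at most $\kappa$, take $g$ from Lemma A.2 for $\mu$, and put $f=1+g/\tau$. By (10), $\|f\|\le1/r$. Applying (1) to $\nu$ and $g+\tau$ gives
$$F(\mu)-F(\nu)\le\frac\kappa\delta+\tau+\int\log f\,d(\mu-\nu).\tag{13}$$

If $d_\infty(\mu,\nu)\le\epsilon$, then (9) and Lemma A.4 bound the integral by $C_d\epsilon r^{-d}=C_d\tau$. Letting $\kappa\to0$ proves the claim for $\Omega_\infty$.

Now let $d_L(\mu,\nu)\le\epsilon$. For each axis $i$, the average over $v_i\in[0,r)$ of
$$\sum_{j\in\mathbb Z}\mu\big(v_i+jr-\epsilon<x_i\le v_i+jr+\epsilon\big)$$
equals $2\epsilon/r$. Choose $v_i$ for which the sum is at most $2\epsilon/r$, and use the grid of Lemma A.1(b).

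For $j<m_i$, let $b_{i,j}=\mu\big(x_i\in(H_{i,j}+\epsilon)\setminus(H_{i,j}-\epsilon)\big)$. Then $\sum_jb_{i,j}\le2\epsilon/r$, and (2) gives
$$|\mu(G_k)-\nu(G_k)|\le\epsilon+\sum_{i:\,k_i<m_i}b_{i,k_i}.$$
By (9) and both claims of Lemma A.4,
$$\int\log f\,d(\mu-\nu)\le C_d\epsilon r^{-d}+d\cdot\frac{2\epsilon}r\cdot C_dr^{-(d-1)}=(2d+1)C_d\tau .$$
Insert this in (13) and let $N\to\infty$. Since $\kappa\le\omega(r)+o(1)$, we obtain (5). ∎

**Lemma A.6.** *Part 1 of Theorem III.2 holds.*

*Proof.* The statements on uniform continuity follow from Lemmas A.3 and A.5.

Translating $P_0$ by $\pm\delta$ and then moving mass at most $\delta$ produces a member of $B$. So for every orthant $O\ne\mathbb R^d$,
$$\max_{P\in B}P(O-\delta)=\min\{1,P_0(O)+\delta\},\qquad\max_{P\in B}P\big((O+\delta)^c\big)=\min\{1,1-P_0(O)+\delta\}.$$
Condition a maximizer on the set in question, and call the resulting distributions $\mu_O$ and $\mu'_O$. At each of them, $F$ equals minus the logarithm of the corresponding maximum.

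The translate of $\mu_O$ by $-\epsilon$ is carried by $O-\epsilon-\delta$. The translate of $\mu_O'$ by $\epsilon$ is carried by $(O+\epsilon+\delta)^c$. Since $\log y-\log x\ge y-x$ for $0<x\le y\le1$, these translations increase $F$ by at least the lengths of
$$[P_0(O-\epsilon),P_0(O)]\cap[0,1-\delta]\qquad\text{and}\qquad[P_0(O),P_0(O+\epsilon)]\cap[\delta,1],$$
respectively. Each translation has Lévy size at most $\epsilon$.

Let $\delta\le1/2$, so that $[0,1-\delta]$ and $[\delta,1]$ cover $[0,1]$. Using $\mu_{O+\epsilon}$ and $\mu'_O$ gives $2\Omega_L(\epsilon)\ge P_0(O+\epsilon)-P_0(O)$. Hence $\Omega_L(\epsilon)\ge\omega(\epsilon)/2$.

If $P_0(t)$ is not continuous, then $p=P_0(x_i<a)<q=P_0(x_i\le a)$ for some $i$ and $a$. Use $\mu_{\{x_i\le a\}}$ and $\mu'_{\{x_i<a\}}$, which do not depend on $\epsilon$. For every $\epsilon>0$, the two increases are at least the lengths of $[p,q]\cap[0,1-\delta]$ and $[p,q]\cap[\delta,1]$. One of these lengths is positive, so $F$ is discontinuous at one of the two distributions. ∎

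It remains to construct the oscillating likelihood ratios used for the lower bounds.

**Lemma A.7.** *Let $d\ge2$ and let $P_0$ be locally regular. After a translation of coordinates, there are $a,b,c_0,\delta_0>0$, depending only on $P_0$, with the following properties. Put $R=(0,a]^d$.*

*For each $\delta\le\delta_0$, there are an integer $M\ge c_0/\delta$ and a distribution $P^*\in B$ such that $P^*(R)<1$ and $P^*$ has a bounded density, at least $b$, on $R$.*

*For an integer $N\ge1$, put $h=a/(2NM)$ and $Y_k=((2k-1)h,2kh]$ for $1\le k\le NM$. There are functions $g_\theta$, indexed by $\theta\in\{0,1\}^{d\times NM}$, such that:*

*(a) On $R$,*
$$g_\theta(x)=\frac1N\Big(1+\sum_{i,k}\theta_{ik}\mathbb 1\{x_i\in Y_k\}\Big),$$
*and off $R$, $1\le g_\theta\le2d+2$. Changing one entry of $\theta$ changes $g_\theta$ by at most $1/N$ everywhere.*

*(b) With $Z_\theta=\int g_\theta\,dP^*$ and $d\mu_\theta=(g_\theta/Z_\theta)\,dP^*$,*
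$$F(\nu)\ge\int\log(g_\theta/Z_\theta)\,d\nu\quad\text{for all }\nu\in\mathcal P,\tag{14}$$
*with equality at $\nu=\mu_\theta$.*

*Proof.* Choose coordinates and $a,b>0$ so that $P_0(t)$ is $C^d$ near $[-2a,5a]^d$ and has density $\partial_1\cdots\partial_dP_0\ge2b$ on this cube. Assume $\delta\le a$.

*Construction of $P^*$.* Let $E_+$ and $E_-$ be the sets of points of $\{0,a\}^d$ with an odd and an even number of zero coordinates, respectively. Let
$$T_i=\{t:\ 0\le t_i\le a,\ \ 2a\le t_j\le3a\text{ for }j\ne i\}.$$
Since $d\ge2$, the compact sets $E_+,E_-,T_1,\dots,T_d$ are pairwise disjoint. Fix smooth functions $\beta_+,\beta_-,\psi_1,\dots,\psi_d$ with values in $[0,1]$, equal to $1$ on these respective sets, and with pairwise disjoint compact supports in $(-a,4a)^d$. With $t_{d+1}=t_1$, put
$$\varphi_\pm(t)=\beta_\pm(t)+\sum_{i=1}^d\psi_i(t)\,\frac{1\pm\cos(2\pi Mt_{i+1}/a)}2,$$
$$\zeta(t)=\varphi_+(t)\,[U(O_t)-P_0(t)]+\varphi_-(t)\,[L(O_t)-P_0(t)].$$

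Each cosine depends on one coordinate only, so $\partial_S\varphi_\pm=O(M)$ for every set $S$ of axes. On $[-a,4a]^d$, the two brackets and their derivatives $\partial_S$ with $|S|<d$ are $O(\delta)$. Their derivatives $\partial_1\cdots\partial_d$ tend to zero uniformly as $\delta\to0$. By the product rule,
$$|\partial_1\cdots\partial_d\zeta|\le CM\delta+o(1),$$
where $C$ depends only on $P_0$ and the $o(1)$ term does not depend on $M$.

Take $M=\lceil c_0/\delta\rceil$, with $c_0$ and $\delta_0$ so small that this bound is at most $b$ for $\delta\le\delta_0$. As $\zeta$ has compact support,
$$P^*=P_0+(\partial_1\cdots\partial_d\zeta)\,dt$$
is a probability measure with distribution function $P_0(t)+\zeta(t)$. Its density on $[-2a,5a]^d$ is bounded and at least $b$. In particular $P^*(R)<1$.

Since $\varphi_\pm\ge0$ and $\varphi_++\varphi_-\le1$, we have $P^*\in B$. Moreover, $P^*(t)=U(O_t)$ where $\varphi_+(t)=1$, and $P^*(t)=L(O_t)$ where $\varphi_-(t)=1$.

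*Construction of $g_\theta$.* By inclusion-exclusion,
$$\mathbb 1_{R^c}=1+\sum_{t\in E_+}\mathbb 1_{O_t}-\sum_{t\in E_-}\mathbb 1_{O_t}.$$
Hence $P^*$ maximizes $P(R^c)$ over $B$.

Put $y_k=2a+\frac aM\lfloor(k-1)/N\rfloor$. Let $t^+_{ik}$ have $i$th coordinate $2kh$ and all other coordinates $y_k$. Let $t^-_{ik}$ have $i$th coordinate $(2k-1)h$ and all other coordinates $y_k+a/(2M)$. Both points lie in $T_i$, and $\varphi_\pm(t_{ik}^\pm)=1$. Hence $P^*$ also maximizes over $B$ the integral of each function
$$v_{ik}=\mathbb 1_{O_{t^+_{ik}}}-\mathbb 1_{O_{t^-_{ik}}}.$$

On $R$, we have $v_{ik}=\mathbb 1\{x_i\in Y_k\}$. For any $x$ and $i$, the equality $v_{ik}(x)=1$ requires $x_i\in Y_k$, which holds for at most one $k$. The equality $v_{ik}(x)=-1$ requires $y_k<\max_{j\ne i}x_j\le y_k+a/(2M)$, which holds for at most $N$ values of $k$. Thus $-N\le\sum_k\theta_{ik}v_{ik}\le1$, and
$$g_\theta=(d+1)\mathbb 1_{R^c}+\frac1N\Big(1+\sum_{i,k}\theta_{ik}v_{ik}\Big)$$
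satisfies (a).

Since $P^*$ maximizes the integral of each term, $\sup_{P\in B}\int g_\theta\,dP=Z_\theta$. Inequality (1) now gives (14). Equality holds at $\mu_\theta$, because the right side of (14) is then $D(\mu_\theta\|P^*)\ge F(\mu_\theta)$. ∎

**Lemma A.8.** *Part 4 of Theorem III.2 holds.*

*Proof.* In Lemma A.7, take all $\theta_{ik}=1$, and write $g$ and $\mu$ for $g_\theta$ and $\mu_\theta$. Let $\chi$ be the indicator of $\bigcup_kY_k$. On $R$ we have $g(x)=(1+\sum_i\chi(x_i))/N$, and $\mu$ has density at least $c_1/N$, where $c_1=b/(2d+2)$.

The function $2\chi-1$ has integral zero over $(0,a]$, and its integrals over initial segments of $(0,a]$ are at most $h$ in absolute value. So for either sign,
$$\nu=\mu\pm\frac{c_1}N\,\mathbb 1_R(x)\prod_{i=1}^d\big(2\chi(x_i)-1\big)\,dx$$
is a probability measure, and
$$d_\infty(\mu,\nu)\le\frac{c_1h^d}N\le\frac{c_2\,\delta^d}{N^{d+1}},\qquad c_2=c_1\Big(\frac a{2c_0}\Big)^d .$$

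Each pattern $(\chi(x_1),\dots,\chi(x_d))$ occupies volume $(a/2)^d$ in $R$. By Lemma A.7(b), for the appropriate sign,
$$F(\nu)-F(\mu)\ge\int\log g\,d(\nu-\mu)=\frac{c_1}N\Big(\frac a2\Big)^d\,\Big|\sum_{j=0}^d(-1)^{d-j}\binom dj\log(1+j)\Big|=:\frac{c_3}N .$$
The sum is a $d$th finite difference of the logarithm. It equals the $d$th derivative of the logarithm at some point of $(1,d+1)$, so $c_3>0$.

Choose $N=\lceil(c_2\delta^d/\epsilon)^{1/(d+1)}\rceil$. Then $d_\infty(\mu,\nu)\le\epsilon$. Since $\epsilon\le\delta^d$, we also have
$$N\le\big(1+c_2^{1/(d+1)}\big)(\delta^d/\epsilon)^{1/(d+1)}.$$
This proves (6). ∎

Lemmas A.3, A.5, A.6 and A.8 together prove Theorem III.2.
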